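# Variations of a Calculus of Variations Game: How Many Functions Does the Nash Equilibrium Use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Boyer, Luo and Penmetsa, in which two players choose functions and exchange the amount $\int_0^1\big(f'^2-g'^2-a\,\phi(f-g)\big)dt$, with $\phi$ odd. For $\phi=\sin^3$, their computations suggested that new functions keep joining the mixed Nash equilibrium as $a$ grows, leading to chaotic-like behavior. We prove instead that the number of functions is bounded independently of $a$, and that the distribution of their endpoints converges. A uniform bound holds for each odd power of the sine. For $\phi=\tan^{-1}$, the equilibrium needs at least $\sqrt a\log a/130$ functions, and we find its scaling limit in closed form. The number of functions also tends to infinity for every smooth odd periodic $\phi$ that contains all harmonics.

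## 1 Introduction

Call $\phi$ a *kernel* if it is odd, smooth, and bounded together with each of its derivatives. Fix $a>0$. Two players choose functions from $\mathcal H=\{f\in H^1[0,1]:f(0)=0\}$, and player $f$ pays player $g$

$$S(f,g)=\int_0^1\Big(f'(t)^2-g'(t)^2-a\,\phi\big(f(t)-g(t)\big)\Big)dt.$$

The original rules [1] also require differentiability and $f'(1)=0$. Every best reply has these properties automatically.

A mixed strategy is a probability measure $\mu$ on $\mathcal H$ under which $\int f'^2$ has finite mean, and we extend $S$ by averaging. We call $\mu$ *optimal* if $S(f,\mu)\ge0$ for all $f$. Since $S$ is antisymmetric, the Nash equilibria are exactly the pairs of optimal strategies. We write $\mu_a$ for any optimal strategy and $N(\mu_a)$ for the number of functions in its support. An optimal strategy always exists. We will see that it is unique if

$$\phi^{(j)}(0)\ne0\quad\text{for every odd } j\ge3,\tag{D}$$

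which holds for both $\sin^3z=(3\sin z-\sin3z)/4$ and $\tan^{-1}z$.

For $\phi=\sin$, Boyer, Luo and Penmetsa [1] found a pure equilibrium when $a\le\pi^3/4$, and they conjectured that three functions are used when $a$ is large. They proposed two variations, $\sin^3$ and $\tan^{-1}$, and asked why different kernels behave differently. For $\sin^3$ they saw new branches appear regularly. They attributed this to the frequent changes of concavity and suggested that it continues, with chaotic-like results. Our first theorem shows that the branches cannot keep accumulating.

**Theorem 1.** *Let $n$ be odd and $\phi(z)=b_1\sin z+b_3\sin3z+\dots+b_n\sin nz$, with all of these coefficients nonzero. (This includes $\sin^nz$.) There is a constant $C_\phi$ such that $N(\mu_a)\le C_\phi$ for every $a>0$ and every optimal $\mu_a$. If $n\ge3$, then also $N(\mu_a)\ge4$ for all large $a$.*

The branch diagrams in [1] plot the endpoints $f(1)$ against $a$. The next theorem describes the endpoints as $a\to\infty$.

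**Theorem 2.** *Let $\phi(z)=\sum_{k\ge1}b_k\sin kz$ be a nonzero periodic kernel, and draw $f$ from $\mu_a$.*

*(a) If only finitely many $b_k$ are nonzero, every sequence $a\to\infty$ has a subsequence along which the law of $f(1)$ converges to a law with finite support. If (D) also holds, as it does for $\sin^3$, no subsequence is needed.*

*(b) If every $b_k$ is nonzero, the law of $f(1)$ modulo $2\pi$ converges to the uniform law, and $N(\mu_a)\to\infty$.*

Part (b) applies to $\sum_k\varepsilon^{k-1}\sin kz$, $0<\varepsilon<1$. So an arbitrarily small analytic change of the sine makes the number of functions unbounded.

For the other variation, define $\psi$ on $[0,1]$ by $\psi(0)=0$ and

$$\psi(t)=\sqrt{2/\pi}\;e^{-s^2/2},\qquad\text{where}\quad t=\sqrt{2/\pi}\int_s^\infty e^{-r^2/2}dr,\quad s\ge0.$$

This is a rescaled Gaussian isoperimetric function.

**Theorem 3.** *(a) Let $\phi$ be a kernel for which $\ell=\lim_{R\to\infty}R^{-1}\int_0^R\phi$ exists and is positive, and draw $f$ from $\mu_a$. As $a\to\infty$, the function $f/\sqrt a$ converges in law in $C[0,1]$ to $\sqrt{2\ell U}\,\psi$, where $U$ is uniform on $[0,1]$.*

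*(b) For $\phi=\tan^{-1}$ the limit is $\sqrt{\pi U}\,\psi$, and for every $a>1$,*

$$\frac{\sqrt a\,\log a}{130}\le N(\mu_a)<\infty.$$

Thus $\tan^{-1}$, with one inflection point, eventually needs far more functions than $\sin^3$. In all three theorems, what matters is the frequency content of $\phi$. Our constant $C_\phi$ is not explicit, and we do not prove that the sine game uses exactly three functions.

Several of our tools have earlier sources. Analytic payoffs are known to force discrete supports in contests [5, 6]. Payoffs of finite rank admit equilibria of bounded support [7], but that does not apply here, because the integral over $t$ destroys finite rank. An optimal strategy is an equilibrium of a first-order mean field game, and our comparison arguments are versions of the monotonicity method of Lasry and Lions [2]. Cardaliaguet [3] studied long-time averages of such games under a coercivity condition that odd kernels do not satisfy. The Riccati argument in Section 5 is classical in oscillation theory [10]. Section 6 reduces the limit game to an all-pay auction [8], and it uses translated competitors, as in the regularity theory of [4]. First-order models with rank-based costs also appear in [9].

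## 2 Calculus of Variations

**Problem:** Given a mixed strategy $\mu$, describe the functions that minimize $S(f,\mu)$.

A minimizer exists by the direct method. Let $\mathbb E$ denote expectation, with $g$ drawn from $\mu$. The first variation gives

$$2\int_0^1f'h'\,dt=a\int_0^1h\,\mathbb E\,\phi'(f-g)\,dt\qquad\text{for all }h\in\mathcal H.\tag{1}$$

Equivalently, $f''=-\frac a2\mathbb E\,\phi'(f-g)$ and $f'(1)=0$.

So all best replies lie in one compact set, consisting of the $f$ with $f(0)=f'(1)=0$ and $\operatorname{Lip}(f')\le\frac a2\sup|\phi'|$. A game with continuous payoffs on compact metric strategy spaces has a mixed equilibrium [11]. Applying this to our compact set produces an optimal strategy. If $\mu$ is optimal, then $S(\mu,\mu)=0$ shows that every function in its support is a best reply to $\mu$.

Until Section 6, we stretch time. Put $T=\sqrt{a/2}$ and $x(t)=f(t/T)$, and call $x$ a *path*. Then $S=2T\,S_T$, where

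$$S_t(x,y)=\int_0^t\Big(\tfrac12\dot x^2-\tfrac12\dot y^2-\phi(x-y)\Big)ds.$$

For $x$ drawn from an optimal strategy, define

$$V(z,t)=-\mathbb E\,\phi\big(z-x(t)\big),\qquad W(z,t)=\int_t^TV(z,s)\,ds,\qquad K(t)=\tfrac12\,\mathbb E\int_t^T\dot x^2ds.$$

Oddness gives $\mathbb E\,V(x(t),t)=0$. Each path in the support minimizes $\int_0^T(\frac12\dot x^2+V(x,t))dt$. Therefore $x(0)=\dot x(T)=0$,

$$\ddot x=V_z(x,t),\tag{2}$$

and, for Lipschitz $g$ with compact support in $(0,T)$,

$$\int\big(\dot g^2+V_{zz}(x,t)g^2\big)dt\ge0.\tag{3}$$

As in [1], we shoot backward. Let $Z(\theta)$ be the value at time $0$ of the solution of (2) with $x(T)=\theta$ and $\dot x(T)=0$. Distinct paths in the support give distinct zeros of $Z$, and $Z(\theta)-\theta$ is bounded. If $\phi'$ is bounded and holomorphic on a strip around the real axis, then $Z$ is analytic, and so $N(\mu_a)<\infty$. This covers $\tan^{-1}$ and all trigonometric polynomials.

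When $\phi$ has period $2\pi$, we need two more facts. First, for paths $x,y$ in the support,

$$x(t)-y(t)\in2\pi\mathbb Z\ \text{ for some }0<t<T\quad\Longrightarrow\quad x=y.\tag{4}$$

Indeed, follow $x$ until time $t$ and a translate of $y$ afterward. This is again a minimizer, so it has no corner. Uniqueness for (2) makes $x-y$ constant, and it vanishes at time $0$.

Second, $|\dot x|$ is bounded uniformly for $T\ge1$. Replace $x$ on $[t,t+1]$ by a segment of slope at most $\pi$ in absolute value that ends in $x(t+1)+2\pi\mathbb Z$, and translate the remainder. Minimality gives $\int_t^{t+1}\dot x^2\le\pi^2+4\sup|\phi|$. The claim follows because $\ddot x$ is bounded.

Below, $C$ and $c$ are positive constants that do not depend on $T$ or $t$.

## 3 Three Lemmas

### 3.1 Comparing two strategies

**Lemma 1.** *Assume (D). Let $\mu,\tilde\mu$ be laws of paths that start at $0$ with bounded initial velocities, and let $V,\tilde V$ be their potentials. If almost every path of either law solves (2) for both potentials, then $\mu=\tilde\mu$.*

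**Proof:** Let $x_v$ solve (2) with $x_v(0)=0$ and $\dot x_v(0)=v$. Let $\sigma$ be the difference of the two laws of $v$, and suppose that $\sigma\ne0$. It has compact support and total mass zero. So its support has at least two points, and it has a first nonzero moment $\sigma_m=\int v^md\sigma$, with $m\ge1$.

Differentiating (2) in $v$ gives $\partial_vx_v=t+O(t^3)$ as $t\to0$, and inductively $\partial_v^jx_v=O(t^{j+2})$ for $j\ge2$. Taylor's formula in $v$ then gives

$$t^{-m}\int\phi'\big(z-x_v(t)\big)\,d\sigma(v)\longrightarrow\frac{(-1)^m\sigma_m}{m!}\,\phi^{(m+1)}(z)$$

uniformly in $z$, together with the first $z$-derivative.

The left side is $t^{-m}(\tilde V_z-V_z)$, so it vanishes at $z=x_v(t)$ for every $v$ in the support of $\sigma$. It therefore has two distinct zeros that tend to $0$. By Rolle's theorem, $\phi^{(m+1)}(0)=\phi^{(m+2)}(0)=0$, contradicting (D). ∎

Two optimal strategies satisfy $S(\mu,\tilde\mu)=0$, so each is supported on best replies to the other. Hence (D) makes the optimal strategy unique.

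### 3.2 Decay of the potential

For a $2\pi$-periodic function, put $\|F\|=\frac1{2\pi}\int_0^{2\pi}|F|$. We abbreviate $V(\cdot,t)$ to $V(t)$. If $\phi$ is a trigonometric polynomial, let $\mathcal F$ be the span of $\cos kz$ and $\sin kz$ over those $k$ with $b_k\neq0$. Then $V(t),W(t)\in\mathcal F$. Since $\mathcal F$ has finite dimension, $\|F\|$ controls the supremum of $F\in\mathcal F$ and of each of its derivatives.

**Lemma 2.** *For a $2\pi$-periodic kernel, every optimal strategy satisfies*

$$\int_t^T\big(\|W\|^2+K^2\big)ds\le\frac Ct,\qquad\|\dot V\|^2\le-C\dot K,\tag{5}$$

*and $\|V(T)\|\to0$ as $T\to\infty$. For a trigonometric polynomial we also have*

$$K\le C\,\|W\|\,\|V\|,\tag{6}$$

$$K(t)\le Ct^{-7/3},\qquad\|V(t)\|\le C/t\qquad(3\le t\le T).\tag{7}$$

**Proof:** Let $u(z,t)$ be the minimum of $\int_t^T(\frac12\dot y^2+V(y,s))ds$ over curves with $y(t)=z$. This value function is Lipschitz and periodic in $z$, and it satisfies $u_t=\frac12u_z^2-V$ almost everywhere (see [12]). Let $-D(t)$ be its mean over a period. Since $V$ has mean zero,

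$$\dot D=-\frac1{4\pi}\int_0^{2\pi}u_z^2\,dz,\qquad D(T)=0.$$

On the other hand, $\mathbb E\,u(x(t),t)=K(t)$, because $\mathbb E\,V(x(s),s)=0$. So $u(\cdot,t)$ takes both the values $K\ge0$ and $-D\le0$. It follows that

$$\max(K,D)\le\sup_z|u|\le\tfrac12\int_0^{2\pi}|u_z|\,dz\le\pi(-2\dot D)^{1/2}.$$

Integrating $D^2\le-2\pi^2\dot D$ gives $D\le2\pi^2/t$, and then $\int_t^T\sup_z|u|^2ds\le4\pi^4/t$.

Standing still is allowed, so $u\le W$. Since $W$ has mean zero, $\|W\|\le2\sup_z|u|$. This proves the first part of (5). The second follows from $\dot V=\mathbb E[\phi'(z-x)\dot x]$.

Write $\|\cdot\|_I$ for the $L^2$ norm in time over an interval $I$. If $I$ has length $h$ and $s\in I$, then

$$\|V(s)\|\le C\big(h^{-3/2}\|W\|_I+h^{1/2}\|\dot V\|_I\big).\tag{8}$$

To see this, choose a time in each outer third of $I$ at which $\|W\|^2\le3h^{-1}\|W\|_I^2$. The first term bounds the average of $V=-\dot W$ between these times. The second bounds the distance from $V(s)$ to that average. Squaring, integrating and summing over subintervals gives

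$$\|V\|_J\le C\big(h^{-1}\|W\|_J+h\|\dot V\|_J\big)\qquad(0<h\le|J|).\tag{9}$$

Since $K$ is nonincreasing, (5) gives $K(T-1)\to0$. Then (8) on $[T-1,T]$ gives $\|V(T)\|\to0$.

Now let $\phi$ be a trigonometric polynomial. For $b_k\ne0$ we have $|\mathbb E\,e^{ikx(t)}|\le C\|V(t)\|$. Hence $K\le\mathbb E\,W(x(t),t)\le C\|W\|\|V\|$, which is (6).

Average (6) over $J=[t/2,t]$, and use (5) and (9) with $h=t^{1/3}$:

$$K(t)\le Ct^{-3/2}\big(t^{-5/6}+t^{1/3}K(t/2)^{1/2}\big).$$

So $q(t)=t^{7/3}K(t)$ satisfies $q(t)\le C(1+q(t/2)^{1/2})$. It is uniformly bounded on $[3/2,3]$ by (5), and therefore on $[3/2,T]$. Finally, (8) on $[t-t^{1/3},t]$ gives $\|V(t)\|\le C/t$. ∎

### 3.3 Counting by the shooting method

**Lemma 3.** *Let $\phi$ be a trigonometric polynomial. If $\int_0^Tt\,\|V(t)\|\,dt\le\Lambda$, then $N(\mu_a)$ is bounded in terms of $\phi$ and $\Lambda$ only.*

**Proof:** The solution that defines $Z(\theta)$ satisfies

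$$x(t)=\theta+\int_t^T(s-t)\,V_z\big(x(s),s\big)\,ds.$$

For $|\operatorname{Im}z|\le1$ we have $|V_z|\le C\|V\|$ and $|\operatorname{Im}V_z|\le C\|V\|\,|\operatorname{Im}z|$. By Gronwall's inequality, the solution stays in this strip when $|\operatorname{Im}\theta|<e^{-C\Lambda}$. For such $\theta$, the function $Z$ is holomorphic and $|Z(\theta)-\theta|\le C\Lambda$.

The holomorphic functions with this bound form a compact family that does not contain the zero function. Their real zeros lie in $[-C\Lambda,C\Lambda]$. By Hurwitz's theorem, the number of these zeros is bounded over the family. ∎

The decay in (7) is too slow for Lemma 3. Even $\|V\|\le Ct^{-2}$ would not be enough. The next two sections close this gap.

## 4 When $a$ is large

In Sections 4.1–4.3, $\phi$ is any nonzero odd trigonometric polynomial.

### 4.1 Limit strategies

Extend each path by a constant after time $T$. Velocities and accelerations are uniformly bounded, so the paths lie in a compact subset of $C^1_{\rm loc}[0,\infty)$. Any sequence of optimal strategies with $T\to\infty$ thus has a weakly convergent subsequence. We call its limit $\lambda$ a *limit strategy*.

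By (5), $W(0)$ is bounded, so we may assume that it converges too. Then $V$, $W$ and $K$ converge locally uniformly, where for $K$ we use the tail bound in (7). The limits $V$ and $K$ are the potential and the remaining energy of $\lambda$, and $\dot W=-V$. Estimates (5)–(9) hold with $T=\infty$. Also $W(t)\to0$, since $W$ is Lipschitz and square integrable.

Paths in the support of $\lambda$ are limits of paths in the approximating supports, so they satisfy (2) and (3). They also satisfy (4). Indeed, $x-y-2\pi k$ cannot change sign, so a zero at a positive time would be a double zero, and uniqueness for (2) applies.

Summing (7) over dyadic intervals gives, for $3\le T\le\infty$,

$$\mathbb E\int_1^Tt^2\dot x^2dt\le C.\tag{10}$$

By Cauchy–Schwarz, $|x(T)-x(t)|^2\le t^{-1}\int_t^Ts^2\dot x^2ds$. Hence $x(\infty)$ exists almost surely under $\lambda$. Its law $\nu$ is the limit of the laws of $f(1)=x(T)$ along our subsequence. By (4), the support of $\nu$ has diameter at most $2\pi$. Since $V(t)\to0$, we have $\int F\,d\nu=0$ for all $F\in\mathcal F$.

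Finally, take any path $y$ on $[0,t]$ and extend it by a constant. For an optimal $\mu$ with $T\ge t$,

$$0\le S_T(y,\mu)=S_t(y,\mu)+W(y(t),t)-K(t).$$

In the limit we obtain

$$S_t(y,\lambda)\ge-C\|W(t)\|\qquad\text{for all }y\text{ and }t.\tag{11}$$

### 4.2 From one limit strategy to every value of $a$

**Lemma 4.** *If some limit strategy satisfies $\|V(t)\|\le Ce^{-ct}$, then $N(\mu_a)$ is bounded over all $a>0$ and all optimal $\mu_a$.*

**Proof:** Let $\lambda$ be this limit strategy, and let $\mu$ be optimal for any $T$. Mark the quantities of $\mu$ with a superscript. Given a path $x$ and a time $t\le T$, let $y$ agree with $x$ until $t$ and stand still afterward. By the exponential bound and (11),

$$S_T(x,\lambda)\ge S_T(y,\lambda)+\tfrac12\int_t^T\dot x^2ds-Ce^{-ct}\ge\tfrac12\int_t^T\dot x^2ds-Ce^{-ct}.$$

Average over $\mu$. Since $S_T(\mu,\lambda)=-S_T(\lambda,\mu)\le0$, we get $K^\mu(t)\le Ce^{-ct}$.

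By the second part of (5), $\|V^\mu(t)-V^\mu(T)\|\le Ce^{-ct}$ with a smaller $c$. So $W^\mu(t)=(T-t)V^\mu(T)+O(e^{-ct})$. The first part of (5), applied on $[T/2,T]$, now gives $\|V^\mu(T)\|\le CT^{-2}$. Therefore $\int_0^Tt\|V^\mu\|dt\le C$, and Lemma 3 applies. ∎

### 4.3 When the endpoints are spread out

Call $\lambda$ *degenerate* if some nonzero $F\in\mathcal F$ vanishes on the support of $\nu$.

**Lemma 5.** *If $\lambda$ is not degenerate, then $\|V(t)\|\le Ce^{-ct}$.*

**Proof:** Differentiation is invertible on $\mathcal F$. So for large $t$, we have $\|F\|^2\le C\,\mathbb E\,F'(x(t))^2$ for all $F\in\mathcal F$. By (2),

$$\frac d{dt}\big(\dot x+W_z(x,t)\big)=W_{zz}(x,t)\,\dot x,$$

and the expression being differentiated tends to $0$ almost surely. Integrating and using (5) gives $\mathbb E(\dot x+W_z)^2\le CK/t$. Taking $F=W(t)$, we find

$$\|W\|^2\le C(-\dot K+K/t).$$

Now integrate (6) over $[t,t+1]$ and use (9) with $h=1$:

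$$K(t+1)\le C\big(K(t)-K(t+1)+K(t)/t\big).$$

For large $t$ this says that $K(t+1)\le(1-c)K(t)$. So $K$ decays exponentially. Since $V\to0$ and $\|\dot V\|^2\le-C\dot K$, so does $V$. ∎

### 4.4 Proof of Theorem 2

(a) If $\lambda$ is degenerate, the support of $\nu$ is a bounded set of zeros of a nonzero trigonometric polynomial, so it is finite. Otherwise, Lemmas 4 and 5 bound $N(\mu_a)$, and again $\nu$ has finite support.

Assume (D), and let $\lambda,\tilde\lambda$ be two limit strategies. Let $\Delta_s(x)\ge0$ be the largest amount by which $S_s(x,\lambda)$ can be lowered by changing $x$ inside $(0,s)$. For $t\ge s$, (11) gives $\Delta_s(x)\le S_t(x,\lambda)+C\|W(t)\|$. Average over $\tilde\lambda$, and use antisymmetry and (11) for $\tilde\lambda$:

$$\int\Delta_s\,d\tilde\lambda\le C\big(\|\tilde W(t)\|+\|W(t)\|\big)\longrightarrow0.$$

So almost every path of $\tilde\lambda$ solves (2) for the potential of $\lambda$, and vice versa. By Lemma 1, $\lambda=\tilde\lambda$. Thus all subsequences give the same $\nu$.

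(b) Lemma 2 gives $\|V(T)\|\to0$, so $b_k\,\mathbb E\,e^{ikf(1)}\to0$ for every $k\ge1$. This is convergence to the uniform law on the circle. That law is not a limit of laws with a bounded number of atoms. ∎

## 5 The $\sin^3$ game

Let $\phi$ be as in Theorem 1, and let $\lambda$ be a degenerate limit strategy. We will prove that $V$ still decays exponentially.

### 5.1 The endpoints come in opposite pairs

Here $\mathcal F$ consists of the homogeneous polynomials of degree $n$ in $\cos z$ and $\sin z$. It has dimension $n+1$, and $F(z+\pi)=-F(z)$. A nonzero element has at most $n$ zeros modulo $\pi$. So the values of $F$ can be prescribed freely at any $n+1$ points that are distinct modulo $\pi$.

By degeneracy, $\nu$ is carried modulo $\pi$ by distinct points $\theta_1,\dots,\theta_r$ with $r\le n$. Let $p_1,\dots,p_r>0$ be their masses. Choose $F$ equal to $1$ at $\theta_j$ and $0$ at the others. Then $\int F\,d\nu=0$ shows that, modulo $2\pi$, the points $\theta_j$ and $\theta_j+\pi$ each have mass $p_j/2$.

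Since $V_{zz}$ has opposite signs at these two points, (3) becomes a two-sided bound. Call a path in the support of $\lambda$ *typical* if $\int_1^\infty t^2\dot x^2dt<\infty$. By (10), almost every path is typical.

**Lemma 6.** *Let $\zeta$ be a $C^1$ curve that converges to a point $\theta\in\theta_j+\pi\mathbb Z$, with $\int_1^\infty t^2\dot\zeta^2dt\le\Lambda$. For $t_0\ge1$ and Lipschitz $g$ with compact support in $(t_0,\infty)$,*

$$\Big|\int V_{zz}(\zeta,t)\,g^2dt\Big|\le\big(1+C_\Lambda t_0^{-1/2}\big)\int\dot g^2dt.\tag{12}$$

**Proof:** We have

$$V_{zz}(\zeta,t)-V_{zz}(\theta,t)=-\frac d{dt}\big[W_{zz}(\zeta,t)-W_{zz}(\theta,t)\big]+W_{zzz}(\zeta,t)\,\dot\zeta.$$

Integrating by parts, we see that replacing $\zeta$ by $\theta$ changes the integral in (12) by at most

$$C\int\|W\|\big(|\zeta-\theta|\,|g\dot g|+|\dot\zeta|\,g^2\big)dt.$$

Now $|\zeta-\theta|^2\le\Lambda/t$ and $g(t)^2\le t\int\dot g^2$. By Cauchy–Schwarz and (5), the change is at most $C_\Lambda t_0^{-1/2}\int\dot g^2$.

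Apply this comparison also to typical paths that tend to $\theta$ and to $\theta+\pi$ modulo $2\pi$. Inequality (3) for the first path gives the lower bound in (12), and for the second it gives the upper bound. ∎

We will use the substitution $\tau=\log t$, $g=\sqrt t\,\chi(\tau)$. For compactly supported $\chi$ and any continuous $q$, it gives

$$\int\dot g^2dt=\int\big(\chi'^2+\tfrac14\chi^2\big)d\tau=:\mathcal N(\chi)^2,\qquad\int q\,g^2dt=\int t^2q\,\chi^2d\tau.$$

### 5.2 Paths do not merge

**Lemma 7.** *Distinct typical paths have distinct limits modulo $2\pi$.*

**Proof:** Suppose not. After translating one path by a multiple of $2\pi$, their difference satisfies $\delta=O(t^{-1/2})$. By (4), we may assume $\delta>0$ for $t>0$.

We have $\ddot\delta=q\delta$, where $q$ is the average of $V_{zz}$ between the two paths. Lemma 6, applied to their convex combinations, gives $\int qg^2\le2\int\dot g^2$ for $g$ supported at large times. Put $w=\dot\delta/\delta$, so that $q=\dot w+w^2$. Integration by parts turns the inequality into

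$$\int(wg-\dot g)^2dt\le3\int\dot g^2dt.$$

Fix a large $\tau_0$. Let $\chi=1$ on $[\tau_0,\tau_0+L]$, cut off linearly over two unit intervals. Then

$$\int_{\tau_0}^{\tau_0+L}\big(tw-\tfrac12\big)^2d\tau\le\tfrac34L+C.$$

By Cauchy–Schwarz, the integral of $tw=d(\log\delta)/d\tau$ over this interval is at least $\frac{1-\sqrt3}2L-C$. So $\delta\ge c\,t^{-0.37}$ for large $t$, a contradiction. ∎

Hence $\lambda$ consists of exactly $2r$ paths. Modulo $2\pi$, we write them as

$$c_j+d_j\quad\text{and}\quad c_j+\pi-d_j,\qquad c_j=\theta_j+\gamma_j,$$

where $d_j(t),\gamma_j(t)\to0$. Each of these two paths has probability $p_j/2$. Therefore

$$V=\sum_l\frac{p_l}2\big[\phi(z-c_l+d_l)-\phi(z-c_l-d_l)\big]=\sum_lp_ld_l\,\phi'(z-c_l)+O(|d|^3).\tag{13}$$

Adding and subtracting the equations (2) for each pair gives

$$\begin{aligned}\ddot d_j&=\sum_lp_l\,\phi''(c_j-c_l)\,d_l+O(|d|^3),\\ \ddot\gamma_j&=d_j\sum_lp_l\,\phi'''(c_j-c_l)\,d_l+O(|d|^4).\end{aligned}\tag{14}$$

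On $\mathbb R^r$ we use the inner product $\langle y,z\rangle=\sum p_jy_jz_j$ and its norm. Products of vectors are taken componentwise.

### 5.3 Decay at the borderline rate

**Lemma 8.** *Both $d$ and $\gamma$ are $O(t^{-2})$.*

**Proof:** The functions $\phi'(z-\theta_j)$ are linearly independent. Indeed, a relation with coefficients $\alpha_j$ would give $\sum\alpha_jF(\theta_j)=0$ for all $F\in\mathcal F$. So by (13) and (7), $|d|\le C\|V\|\le C/t$ for large $t$. Then (14) gives $|\dot\gamma|\le C/t$, and the exact formula in (13) gives $\|\dot V\|\le C(|\dot d|+|d|/t)$.

Since $\phi''$ is odd, $\langle d,\ddot d\rangle=O(|d|^4)$. Hence

$$\frac12\frac{d^2}{dt^2}|d|^2=|\dot d|^2+O\big(t^{-2}|d|^2\big).$$

Let $\rho(t)=\sup_{s\ge t}|d(s)|$. Integrate this identity against a smooth cutoff that equals $1$ on $[t,2t]$ and is supported in $[t/2,4t]$. We obtain $\|\dot V\|_{[t,2t]}\le Ct^{-1/2}\rho(t/2)$.

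Now use (8) with $h=\varepsilon t$ and a small fixed $\varepsilon$. This gives $\rho(t)\le\frac18\rho(t/2)+Ct^{-2}$ for large $t$, so $t^2\rho(t)$ is bounded. Finally $\ddot\gamma=O(t^{-4})$, and two integrations from infinity give $\gamma=O(t^{-2})$. ∎

### 5.4 Ruling out the borderline rate

Define two matrices by

$$(Ay)_j=\sum_lp_l\,\phi''(\theta_j-\theta_l)\,y_l,\qquad(By)_j=\sum_lp_l\,\phi'''(\theta_j-\theta_l)\,y_l.$$

For our inner product, $A$ is skew-symmetric and $B$ is symmetric. Let $\Pi$ be the orthogonal projection onto $\ker A$.

Each nonzero eigenvalue of $A$ is imaginary, so it equals $\alpha^2$ with $\operatorname{Re}\alpha>0$. Diagonalize $A$ and use the Green's function $-e^{-\alpha|t-s|}/(2\alpha)$. Since $d$ is bounded, we get

$$|d(t)-\Pi d(t)|\le Ce^{-c(t-t_0)}|d(t_0)|+C\sup_{s\ge t_0}|\ddot d-Ad|\qquad(t\ge t_0).\tag{15}$$

By (14) and Lemma 8,

$$\ddot d=Ad+\gamma\,Bd-B(\gamma d)+O(t^{-6}),\qquad\ddot\gamma=d\,Bd+O(t^{-6}).$$

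Taking $t_0=t/2$ in (15) gives $d-\Pi d=O(t^{-4})$. The difficulty is the component in $\ker A$, which might spiral toward zero at exactly the rate $t^{-2}$.

**Lemma 9.** *Both $d$ and $\gamma$ are $O(t^{-4})$.*

**Proof:** Regard $Y=t^2\Pi d$, $G=t^2\gamma$ and $\kappa=BY$ as functions of $\tau=\log t\ge0$. They are bounded, as are their first two derivatives. With $P=\partial_\tau^2-5\partial_\tau+6$, the equations become

$$PY=\Pi\big(\kappa G-B(GY)\big)+O(e^{-2\tau}),\qquad PG=\kappa Y+O(e^{-2\tau}).\tag{16}$$

By (13), $\kappa_j=t^2V_{zz}(\theta_j,t)+O(t^{-2})$. So Lemma 6 and polarization give

$$\Big|\int\kappa_j\,\chi_1\chi_2\,d\tau\Big|\le(1+o(1))\,\mathcal N(\chi_1)\,\mathcal N(\chi_2)\tag{17}$$

for $\chi_1,\chi_2$ compactly supported in $(\tau_0,\infty)$, where $o(1)\to0$ as $\tau_0\to\infty$. We will show that this makes $\kappa$ too weak to sustain a spiral.

*Step 1: Averages.* For bounded $g$, let $Mg$ be the limit of $L^{-1}\int_0^Lg\,d\tau$ along a fixed free ultrafilter on the positive integers. Then $M$ is positive and linear. It vanishes on functions that tend to zero and on bounded derivatives of bounded functions, so we may integrate by parts under $M$.

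Put $[g]^2=M|g|^2$ and $[g]_*^2=[g']^2+\frac14[g]^2$. Inserting cutoffs in (17) and summing over $j$ gives, for bounded Lipschitz vector functions,

$$|M\langle g,\kappa h\rangle|\le[g]_*[h]_*.\tag{18}$$

*Step 2: Inverting the adjoint of $P$.* For bounded continuous $g$, let

$$Rg(\tau)=\int_0^\tau(e^{-2s}-e^{-3s})\,g(\tau-s)\,ds.$$

The function $v=Rg$ solves $v''+5v'+6v=g$. So $M\langle Rg,Ph\rangle=M\langle g,h\rangle$ whenever $h$, $h'$ and $h''$ are bounded. Moreover,

$$[g]^2=[v'']^2+13[v']^2+36[v]^2,\qquad 10[v']^2\le10[v''][v]\le[v'']^2+25[v]^2.$$

Thus $[g]^2\ge23[v']^2+11[v]^2$, and

$$[Rg]_*\le[g]/\sqrt{23}.\tag{19}$$

The integral kernel of $R$ is the product of $e^{-|s|}$ and $(e^{-s}-e^{-2s})\mathbf 1_{s>0}$. These have $\mathcal N^2=5/4$ and $\mathcal N^2=3/16$. Cutting them off at $|s|=\tau/2$ and using (17), we get

$$\limsup_{\tau\to\infty}|R\kappa_j(\tau)|\le\sqrt{15}/8<\tfrac12.\tag{20}$$

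*Step 3: Four pairings.* Pair the first equation in (16) with $Y$. The two quadratic terms cancel because $B$ is symmetric. So $[Y']^2=6[Y]^2$, that is,

$$[Y]_*=\tfrac52[Y].$$

Pair the second equation with $RG$. By (18) and (19),

$$[G]\le[Y]_*/\sqrt{23}.$$

Pair the second equation with $G$. This gives $6[G]^2-[G']^2=M\langle G,\kappa Y\rangle$, so

$$[G]_*^2\le\tfrac{25}4[G]^2+[G]_*[Y]_*\le\tfrac{25}{92}[Y]_*^2+[G]_*[Y]_*.$$

It follows that $[G]_*\le\frac54[Y]_*$.

Finally, pair the first equation with $RY$, which lies in $\ker A$ and satisfies $BRY=R\kappa$. By (18)–(20),

$$[Y]^2=M\langle RY,\kappa G\rangle-M\langle R\kappa,GY\rangle\le\frac{[Y][G]_*}{\sqrt{23}}+\frac12[G][Y]\le\frac{35}{8\sqrt{23}}\,[Y]^2.$$

Since $35^2=1225<1472=64\cdot23$, we conclude that $[Y]_*=[G]_*=0$.

*Step 4: From averages to decay.* The vector $X=(Y,Y',G,G')$ now satisfies $\liminf|X|=0$. As a first-order system, (16) has a diagonalizable linear part with eigenvalues $2$ and $3$. In the Euclidean norm of an eigenbasis,

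$$|X|'\ge2|X|-C|X|^2-Ce^{-2\tau}\qquad\text{wherever }X\neq0.$$

After a large time $\tau_1$, therefore, $|X|$ cannot cross downward through any level between $Ce^{-2\tau_1}$ and $1/C$. Since $\liminf|X|=0$, this forces $|X(\tau_1)|\le Ce^{-2\tau_1}$. So $\Pi d$ and $\gamma$ are $O(t^{-4})$, and hence so is $d$. ∎

### 5.5 Proof of Theorem 1

Fix one limit strategy. If it is not degenerate, $V$ decays exponentially by Lemma 5.

If it is degenerate, then (14) and Lemma 9 give $|\ddot d-Ad|\le Ct^{-4}|d|$. Integrate the component in $\ker A$ twice from infinity, and use (15) for the rest. This yields

$$\rho(t_0+L)\le C\big(e^{-cL}+t_0^{-2}\big)\rho(t_0).$$

For a large fixed $L$ and all large $t_0$, the factor is at most $\frac12$. So $d$ decays exponentially, and by (13) so does $V$.

In both cases, Lemma 4 bounds $N(\mu_a)$ for all $a$.

Finally, let $n\ge3$, and suppose that $N(\mu_a)\le3$ along a sequence $a\to\infty$. Since $\dim\mathcal F\ge4$, a limit strategy of this sequence is degenerate. By Sections 5.1 and 5.2, it consists of two paths of probability $\frac12$ whose difference tends to $\pi$ modulo $2\pi$. Since $\phi'$ is even, (2) gives both paths the same acceleration. Their difference is then linear, bounded, and zero at time $0$. So it vanishes, a contradiction. ∎

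## 6 The $\tan^{-1}$ game

We return to the original time interval $[0,1]$.

### 6.1 Proof of Theorem 3(a)

The definition of $\psi$ gives $\psi'=s$. Hence $\psi''=-1/\psi$, $\psi'(1)=0$ and $\int_0^1\psi'^2=1$. For $y\in\mathcal H$, write $y=\eta\psi$. Then $y'^2=\eta^2+\psi^2\eta'^2+(\psi\psi'\eta^2)'$. By concavity, $0\le\psi\psi'\eta^2\le y^2/t\le\int_0^ty'^2$, which tends to $0$ with $t$. So

$$\int_0^1y'^2dt=\int_0^1\big(\eta^2+\psi^2\eta'^2\big)dt.\tag{21}$$

Now let $y=f/\sqrt a$, with $f$ drawn from $\mu_a$. Comparing $f$ with the zero function gives $\int y'^2\le2\sup|\phi|$, so $y$ lies in a fixed compact subset of $C[0,1]$. Pass to a subsequence along which its law converges and $\mathbb E\int y'^2$ tends to a number $e_0$. From now on $y=\eta\psi$ has the limit law. By lower semicontinuity, $\mathbb E\int y'^2\le e_0$.

Against $\mu_a$, play $\sqrt a\,\xi\psi$, where the constant $\xi$ has a compactly supported density $w$. The hypothesis on $\phi$ implies that $\phi(\sqrt a\,z)\to\ell\operatorname{sgn}z$ weak-* in $L^\infty$. So for each $t>0$, the functions

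$$v\longmapsto\int w(\xi)\,\phi\big(\sqrt a\,(\xi\psi(t)-v)\big)\,d\xi$$

converge pointwise. They are also uniformly bounded and equicontinuous. Dividing the payoff by $a$ and passing to the limit gives $\int wQ\,d\xi\ge0$, where

$$Q(\xi)=\xi^2-e_0-\ell\int_0^1\mathbb E\operatorname{sgn}\big(\xi-\eta(t)\big)\,dt.$$

Since $w$ is arbitrary, $Q\ge0$ almost everywhere.

Let $b=\sqrt{2\ell}$ and choose $w=2\xi/b^2$ on $[0,b]$. Direct integration and (21) give

$$0\le\int wQ\,d\xi=\mathbb E\int_0^1\min(\eta_+^2,b^2)\,dt-e_0\le\mathbb E\int_0^1\Big(\min(\eta_+^2,b^2)-\eta^2-\psi^2\eta'^2\Big)dt\le0.$$

Equality holds throughout. So $\eta$ is almost surely a constant in $[0,b]$, and $Q=0$ almost everywhere on $[0,b]$.

The second fact says that the distribution function of $\eta$ equals $\xi^2/b^2$ plus a constant on $(0,b)$. That constant is zero, since a distribution function takes values in $[0,1]$. Hence $\eta$ has the law of $b\sqrt U$. Every subsequence gives this same limit. ∎

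### 6.2 Proof of Theorem 3(b)

Here $\ell=\pi/2$, and finiteness was proved in Section 2. It remains to prove the lower bound.

Draw $f$ and $g$ independently from $\mu_a$, and put $m_k(t)=\mathbb E\,e^{ikf(t)}$. Since $\tan^{-1}z=\int_0^\infty e^{-k}k^{-1}\sin kz\,dk$, we have

$$\Psi_t(z):=\mathbb E\tan^{-1}\big(f(t)-g(t)+z\big)=\int_0^\infty e^{-k}\,|m_k(t)|^2\,\frac{\sin kz}k\,dk.$$

The small-$a$ proof in [1] compares a function with its shift by $h\in\mathcal H$. We shift the whole mixed strategy. Expanding $\mathbb E\,S(f-h,g)\ge0$ and using (1) gives

$$a\int_0^1\int_0^\infty e^{-k}\,|m_k(t)|^2\Big(h(t)-\frac{\sin kh(t)}k\Big)dk\,dt\le\int_0^1h'^2dt.\tag{22}$$

The integrand is nonnegative when $h\ge0$.

Let $\beta(k)=\int_{1/2}^1|m_k(t)|^2dt$. Take $h=h_0\min(2t,1)$, so that the right side of (22) is $2h_0^2$. The choice $h_0=2$ gives the first estimate below. The choice $h_0=\sqrt a$, together with $|\Psi_t|\le\pi/2$, gives the second:

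$$\int_1^\infty e^{-k}\beta\,dk\le\frac8a,\qquad\int_0^\infty e^{-k}\beta\,dk\le\frac{2+\pi/4}{\sqrt a}\le\frac3{\sqrt a}.$$

The Fejér kernel $\frac2L\int_0^L(1-k/L)\cos kz\,dk$ is nonnegative and equals $1$ at $z=0$. Evaluate it at $z=f(t)-g(t)$, take expectations, and average over $t\in[\frac12,1]$:

$$\mathbb P(f=g)\le\frac4L\int_0^L\beta\,dk\le\frac4L\Big(\frac{3e}{\sqrt a}+\frac{8e^L}a\Big).$$

With $L=\frac12\log a$, the right side is less than $130/(\sqrt a\log a)$. By Cauchy–Schwarz, $\mathbb P(f=g)\ge1/N(\mu_a)$, and the bound follows. ∎

## 7 Future Work

Theorem 1 bounds the number of functions, but it does not show that this number is eventually constant. Finding its large-$a$ values for $\sin$ and $\sin^3$ will probably require a rigorous computation of the limit strategy. By Section 4.4, there is only one such strategy to compute for each of these kernels.

It is also open whether the number of functions is bounded for every odd trigonometric polynomial. By Lemmas 4 and 5, a counterexample must have only degenerate limit strategies. Our treatment of that case relies on the endpoints forming opposite pairs.

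Finally, we have no matching upper bound for $\tan^{-1}$, so the true growth rate of the number of functions in that game remains to be found.
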